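# Minimax Active Learning over Norm Balls: The Optimal Error Distribution and an Efficient Algorithm

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, how well an active learner can estimate a conditional probability that lies in an arbitrary symmetric convex class. The answer is given by a scale-sensitive dimension, the *sparse star number*, which describes the whole distribution of the pointwise error. One oracle-efficient estimator attains the minimax tail probability at every error level simultaneously. From this we obtain, for every such class, the minimax risk in every $L^q$ norm, the minimax excess error under general margin conditions, and the minimax label complexity of learning with abstention. The bounds involve no disagreement coefficient and lose no factor of a dimension. As applications, we compute the label complexity of learning shallow ReLU networks with abstention, and we identify exactly which symmetric convex classes admit constant label complexity.

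## 1 Introduction

Zhu (2025, Chapters 2 and 3), building on Zhu and Nowak (2022a,b), studies active learning when the conditional probability of the label belongs to a rich class of regression functions. The aim is to find algorithms that are both statistically optimal and computationally efficient. The label complexity bounds there are products of a pseudo dimension or VC dimension and a disagreement coefficient.

Such a product need not be tight for a given class. Consider the Radon $\mathsf{BV}^2$ ball, the function class associated with shallow ReLU networks. With abstention parameter $\gamma$, the upper bound in Zhu (2025) scales roughly as $\gamma^{-2d}$, while the lower bound construction gives $\gamma^{-d/2}$. This leaves a basic question: *given a class of regression functions, how many labels does it require?*

We answer this question for all symmetric convex classes. These include bounded linear models and the balls of Sobolev, Besov, reproducing kernel and Radon $\mathsf{BV}^2$ spaces.

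### 1.1 Problem Setting

Let $P$ be an unknown distribution on $\mathcal X$, and write the conditional probability of the label $1$ as $\eta=\frac12+g^\star$. The learner draws unlabeled points from $P$ and may query any point it has drawn. As in Zhu (2025, Section 1.2), each query at $x$ returns an independent label with mean $\eta(x)$.

**Assumption 1.1.** The learner is given a class $\mathcal G\subseteq[-\frac12,\frac12]^{\mathcal X}$ containing $g^\star$. The class is convex, satisfies $\mathcal G=-\mathcal G$, contains the constant $\frac12$, and has closed restrictions to finite sets.

This assumption is in force throughout. Minimax statements take the worst case over $P$ and $g^\star$. Probabilities and expectations cover the run of the learner and an independent test point $X\sim P$. We assume measurability where it is needed.

Repeated queries are inessential when $\mathcal G$ is totally bounded in the supremum norm. In that case one can instead query a fresh point from the same cell of a fine partition, which costs only unlabeled data.

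**Excess errors.** Compared with the Bayes classifier, a wrong label at $x$ costs $2|g^\star(x)|$. Abstention is charged $\frac12-\gamma$, so its relative cost is $|g^\star(x)|-\gamma$. Averaging these costs over $P$ gives the *standard excess error* when abstention is forbidden and *Chow's excess error* when it is allowed.

**Optimization oracle.** Given points $x_i$ and real weights $z_i$, the oracle returns the values at these points of a maximizer of $\sum_i z_ig(x_i)$ over $g\in\mathcal G$.

### 1.2 What Makes a Regression Class Hard?

A *$p$-sparse sign vector* has independent coordinates, each equal to $+1$ or $-1$ with probability $p/2$ and to $0$ otherwise. For a symmetric convex set $K$, let $\|v\|_K=\inf\{t>0:v\in tK\}$.

**Definition 1.2 (Sparse star number).** Let $x_1,\dots,x_m\in\mathcal X$, with repetitions allowed, and let $K\subseteq\mathbb R^m$ be the restriction of $\mathcal G$ to these points. Vectors $v_1,\dots,v_m\in K$ form a *$(\tau,p)$-star of size $m$* if

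- **(S1)** $v_i(i)=\tau$ for every $i$;
- **(S2)** $\sum_{i\ne j}v_i(j)^2\le\tau^2$ for every $j$;
- **(S3)** $\mathbb E\|\sum_i\xi_iv_i\|_K\le1$ for a $p$-sparse sign vector $\xi$.

Let $\mathfrak s(\tau,p)$ be the supremum of the sizes of such stars, and define
$$
\mathfrak p_n(\tau):=\sup\{p\in(0,1]:\mathfrak s(\tau,p)>n\tau^2\},
$$
with $\sup\emptyset=0$.

Conditions (S1) and (S2) say that each point carries a spike of height $\tau$, and that one query reveals about as much as one look at one spike. Condition (S3) says that a random $p$-fraction of the spikes can be present together. Thus $\mathfrak p_n(\tau)$ is the largest density of spikes that the class can hide from $n$ labels.

For $p\le1/m$, condition (S3) is automatic, and we obtain a transposed form of the value function star number of Foster et al. (2021). At the other extreme, any set on which $\mathcal G$ realizes the cube $[-\tau,\tau]^m$ carries a $(\tau,1)$-star.

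Condition (S2) has no counterpart for classes of classifiers. If $\mathcal G$ lies in a $D$-dimensional linear space, the matrix $(v_i(j))$ has rank at most $D$, trace $m\tau$ and Frobenius norm at most $\sqrt{2m}\,\tau$. Hence $\mathfrak s(\tau,p)\le2D$. By contrast, halfspaces in the plane have infinite star number as classifiers.

### 1.3 Contributions and Organization

**Theorem 1.3 (Informal).** *Up to logarithmic factors in the bounds and in their arguments, the following values are minimax for every class satisfying Assumption 1.1.*

| Quantity | Minimax value |
|---|---|
| $\mathbb P(\lvert\widehat\eta(X)-\eta(X)\rvert>\tau)$ after $n$ labels | $\mathfrak p_n(\tau)$ |
| $\mathbb E\lvert\widehat\eta(X)-\eta(X)\rvert^q$ after $n$ labels | $\sup_\tau\tau^q\,\mathfrak p_n(\tau)$ |
| Standard excess error when $P(\lvert g^\star\rvert\le t)\le\omega(t)$ | $\sup_\tau\tau\,\omega(\tau)\,\mathfrak p_n(\tau)$ |
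| Labels needed for Chow's excess error $\varepsilon$ | $\gamma^{-2}\,\mathfrak s(\gamma,\varepsilon/\gamma)$ |

*The upper bounds are attained with polynomially many oracle calls. Given a label budget, the algorithms need to know neither $\mathfrak s$ nor $\omega$. The lower bound in the third row uses a mild nondegeneracy condition.*

In particular, active classification under Tsybakov noise with exponent $\beta$ is as hard as active regression in $L^{1+\beta}$.

Section 2 gives the algorithm and the estimation results, and Section 3 treats classification. Section 4 applies these results to neural networks and to constant label complexity. All proofs are in Section 6.

### 1.4 Additional Related Work

Hanneke and Yang (2015) give minimax bounds for VC classes in terms of the star number. Their models constrain classifiers rather than regression functions, and their upper and lower bounds can differ by a factor of the VC dimension. Krishnamurthy et al. (2019) use regression classes and obtain disagreement-based upper bounds. Puchkin and Zhivotovskiy (2021) establish exponential savings through abstention. Matching nonparametric bounds are known for particular smoothness classes (Castro and Nowak, 2008; Minsker, 2012; Locatelli et al., 2017). We know of no earlier characterization that covers all norm balls.

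Our proofs borrow the following ideas.

- Constructing linear estimators by convex duality follows Donoho (1994). Lemma 6.2 adapts Pisier's (1980) bound on the Rademacher projection to sparse signs.
- Our potential is a random playout (Rakhlin et al., 2012), used like the cost function of a market maker (Abernethy et al., 2013). Goel et al. (2023) use a related potential, based on shattering probabilities, to decide when to abstain.
- Repeatedly shrinking an undecided region appears in Zhang and Chaudhuri (2014) and Kane et al. (2017). Repeated querying goes back to Kääriäinen (2006), and we combine scales by the method of Lepskii (1991).
- Our lower bound uses a sparse Assouad argument for adaptive designs, as in Arias-Castro et al. (2013).

## 2 Efficient and Optimal Active Estimation

Fix an integer $n\ge4$ and $\delta\in(0,\frac12]$. Put $\ell=\ln(n/\delta)$ and
$$
N=\lceil(n/\delta)^{10}\rceil,\quad H=1+\ln N,\quad B=8\lceil\tfrac12\log_2N\rceil^2,\quad A=100HB,\quad L=22A.
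$$
Thus $L=O(\ell^3)$. For a scale $\tau\in[n^{-1/2},\frac12]$, put $m=\lceil n\tau^2\rceil$, so that $m\le2n\tau^2$ and $m\le n$.

**Splitting the class.** Let $K\subseteq\mathbb R^N$ be the restriction of $\mathcal G$ to a pool $x_1,\dots,x_N$. Given $p\in(0,1]$ and $W\in\mathbb R^{N\times N}$, let $\xi$ be a $\nu$-sparse sign vector with $\nu=pm/N$. Define
$$
\Phi(z)=\mathbb E\max_{v\in K}\langle\xi+z,\,v-Wv\rangle,\qquad
\Psi_p(W)=\frac{\Phi(0)}{pm}+\frac{\tau}{\sqrt m}\|W\|_F .
$$
The second term of $\Psi_p$ measures the noise in a linear estimate of $Wv$. The first is the Rademacher complexity of the residual $v-Wv$ on about $pm$ random points. The main structural step, Lemma 6.3, shows that both terms can be made small unless a large star exists.

The residual is learned by a mistake-driven procedure. With $e_i$ the $i$-th basis vector, it uses the bounds
$$
\mathsf{lcb}_i(z)=\Phi(z)-\Phi(z-e_i),\qquad \mathsf{ucb}_i(z)=\Phi(z+e_i)-\Phi(z).
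$$
Convexity of $\Phi$ gives $\mathsf{lcb}_i\le\mathsf{ucb}_i$.

**Algorithm 1 (Intervals on a pool).** *Input:* a pool $x_1,\dots,x_N$ and a scale $\tau$.

1. Draw $\lceil16\ln N\rceil$ batches of $2n$ independent uniform indices, and request one label for each. Draw $m$ further independent uniform indices $i_1,\dots,i_m$. Let $\bar y_t$ be the mean of $\lceil\tau^{-2}\ln N\rceil$ labels of $x_{i_t}$, minus $\frac12$.
2. Among the powers of two in $[\delta,1]$, take the smallest $p$ for which some $W$ has $\Psi_p(W)\le A\tau$. Fix such a $W$, using only the pool. If no $p$ qualifies, return $[-\frac12,\frac12]$ at every point.
3. For each $i$, average $NW_{ij}(y-\frac12)$ over the labeled indices $(j,y)$ of each batch, and let $\widehat u_i$ be the median of these averages. Put $\alpha_i=\tau+\tau\sqrt{N/m}\,\|W_{i\cdot}\|_2$.
4. Set $z_1=0$. For $t=1,\dots,m$, with $i=i_t$, set
$$
z_{t+1}=\begin{cases}
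z_t+e_i&\text{if }\bar y_t-\widehat u_i>\mathsf{ucb}_i(z_t)+\alpha_i,\\
z_t-e_i&\text{if }\bar y_t-\widehat u_i<\mathsf{lcb}_i(z_t)-\alpha_i,\\
z_t&\text{otherwise.}
\end{cases}
$$
5. Choose $t\in[m]$ uniformly. Return the following intervals, with endpoints clipped to $[-\frac12,\frac12]$:
$$
I_i^t=[\widehat u_i+\mathsf{lcb}_i(z_t)-3\alpha_i,\ \widehat u_i+\mathsf{ucb}_i(z_t)+3\alpha_i].
$$

**Intervals at new points.** The indices in step 1 do not depend on the pool. To run the algorithm on a distribution, draw these indices and one extra index $j_0$, conditioned on all of them being distinct. Fill every position except $j_0$ with an independent draw from the distribution, and collect the labels. Then define $I(x)$ to be the interval returned at $j_0$ when $x_{j_0}=x$. Evaluating $I(x)$ needs no further labels.

**Algorithm 2 (Recover).** *Input:* a region $U\subseteq\mathcal X$ and a scale $\tau$. Start with $V=U$, and repeat the following $T=\lceil\log_2(1/(\delta\tau))\rceil$ times.

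1. Draw $N^2$ unlabeled points. If fewer than $N$ lie in $V$, exit the loop.
2. Use the points in $V$ to construct intervals $I(\cdot)$ for the distribution $P(\cdot\mid V)$.
3. Remove from $V$ every $x$ for which $I(x)$ has length at most $L\tau$, and let $\widehat g(x)$ be the midpoint of $I(x)$.

Finally, set $\widehat g=0$ on what remains of $V$.

**Proposition 2.1.** *Algorithm 2 uses $O(n\ell^2)$ labels. If $\mathfrak p_n(\tau)<1$, then*
$$
\mathbb E\big[\mathbb 1_U(X)\,(|\widehat g(X)-g^\star(X)|-L\tau)_+\big]\le L\tau\,\big(P(U)\,\mathfrak p_n(\tau)+\delta\big).
$$

Running Algorithm 2 at all dyadic scales gives our main upper bound.

**Theorem 2.2.** *There is an estimator $\widehat g$ that uses $O(n\ell^3)$ labels and satisfies, for every $P$, every $g^\star\in\mathcal G$ and every $\tau>0$,*
$$
\mathbb P\big(|\widehat g(X)-g^\star(X)|>8L\tau\big)\le\ell\,(\mathfrak p_n(\tau)+\delta).
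$$

No estimator does substantially better, even at a single error level. Put $Q_n=128\ln(32n)$.

**Theorem 2.3.** *For every $\tau>0$ there is a distribution $P$ with the following property. Every estimator that knows $P$ and uses at most $n/Q_n$ labels satisfies, for some $g^\star\in\mathcal G$,*
$$
\mathbb P\big(|\widehat g(X)-g^\star(X)|\ge\tau/264\big)\ge\mathfrak p_n(\tau)/16 .
$$

**Computational efficiency.** The matrix $W$ is found by convex minimization, and $\Phi$ is an average of oracle values. This yields the following guarantee.

**Theorem 2.4.** *The algorithms of Sections 2 and 3 can be implemented with $\mathrm{poly}(n/\delta)$ unlabeled points, oracle calls and arithmetic operations. A prediction at a new point also costs $\mathrm{poly}(n/\delta)$. The guarantees change only by universal constant factors.*

## 3 Guarantees for Classification

### 3.1 Standard Excess Error

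Let $\omega:(0,\infty)\to[0,1]$ be nondecreasing. An instance has *margin profile* $\omega$ if $P(|g^\star|\le t)\le\omega(t)$ for all $t>0$. Tsybakov noise corresponds to $\omega(t)=\min\{1,ct^\beta\}$, and Massart noise to a step function.

**Theorem 3.1.**

(a) *There is a learner that uses $O(n\ell^3)$ labels, does not know $\omega$, and has expected excess error*
$$
O(\ell^4)\cdot\Big(\sup_{\tau>0}\tau\,\omega(6L\tau)\,\mathfrak p_n(\tau)+\delta\Big)
$$
*on every instance with margin profile $\omega$.*

(b) *Suppose $\mathcal G$ contains $f_1,f_2$ with $f_1f_2\equiv0$, each taking a value $c_0>0$ somewhere. Suppose also that $\omega(c_0/4)=1$, and put $a=c_0/66$. Over instances with margin profile $\omega$, every learner using at most $n/Q_n$ labels has worst-case expected excess error at least*
$$
\frac a{32}\sup_{\tau>0}\tau\,\omega(a\tau/4)\,\mathfrak p_n(\tau).
$$

The condition in (b) supplies an easy point to hold the probability mass that must lie away from the decision boundary. Some such condition is needed: for constant functions, Tsybakov noise with $\beta>0$ already implies Massart noise.

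**Corollary 3.2.** *Fix $q\ge1$ and put $\psi_q(n)=\sup_\tau\tau^q\mathfrak p_n(\tau)$. The minimax value of $\mathbb E|\widehat g(X)-g^\star(X)|^q$ is at most $\mathrm{polylog}(n)\,\psi_q(n)$ with $O(n\log^3n)$ labels, and is $\Omega(\psi_q(n))$ with $n/Q_n$ labels. Under the conditions of Theorem 3.1(b), the same bounds hold for the excess error under Tsybakov noise, with $q=1+\beta$.*

### 3.2 Chow's Excess Error

**Theorem 3.3.** *Let $0<\gamma<\frac12$, $0<\varepsilon\le\gamma/9$ and $\delta=\varepsilon/(2\gamma)$.*

(a) *If $n\ge(2L/\gamma)^2\,\mathfrak s\big(\frac{\gamma}{2L},\frac{\varepsilon}{2\gamma}\big)$, then $O(n\ell^2)$ labels suffice for expected Chow's excess error at most $\varepsilon$.*

(b) *If $n<(528\gamma)^{-2}\,\mathfrak s\big(528\gamma,\frac{9\varepsilon}{\gamma}\big)$, then $n/Q_n$ labels do not suffice.*

## 4 Extensions

### 4.1 Shallow ReLU Networks

Let $\mathcal X$ be the unit ball of $\mathbb R^d$. Let $\mathcal G_d$ consist of all functions
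$$
g(x)=\text{(affine function)}+\int_{\mathbb S^{d-1}\times[-1,1]}\mathsf{ReLU}(\langle w,x\rangle-b)\,d\mu(w,b)
$$
with $\|g\|_\infty\le\frac12$ and total variation $\|\mu\|\le1$. Up to its radius, this is the Radon $\mathsf{BV}^2$ ball used in Zhu (2025); see Parhi and Nowak (2023). Constants in this subsection may depend on $d$.

**Theorem 4.1.** *For $\mathcal G_d$, all sufficiently small $\tau$ and all $p\in(0,1]$, up to constants and a factor $\log(1/\tau)$,*
$$
\mathfrak s(\tau,p)\asymp\min\Big\{\tau^{-d},\ (p\tau)^{-\frac d{d+1}}+(p\tau^2)^{-\frac d{d+3}}\Big\}.
$$

**Corollary 4.2.**

(a) *For sufficiently small $\gamma$ and $\varepsilon\le\gamma/9$, the minimax label complexity for expected Chow's excess error $\varepsilon$ is, up to $\mathrm{polylog}(1/\varepsilon)$ factors,*
$$
\gamma^{-2}\cdot\begin{cases}
(\varepsilon\gamma)^{-d/(d+3)}&\text{if }\varepsilon\ge\gamma^{(d+1)/2},\\
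\varepsilon^{-d/(d+1)}&\text{if }\gamma^{d+1}\le\varepsilon\le\gamma^{(d+1)/2},\\
\gamma^{-d}&\text{if }\varepsilon\le\gamma^{d+1}.
\end{cases}
$$

(b) *For fixed $q\ge1$, we have $\psi_q(n)=\widetilde\Theta\big(n^{-\frac{q(d+3)}{4d+6}}+n^{-\frac{q+d}{d+2}}\big)$.*

Part (a) closes the gap described in the introduction at every accuracy. For comparison, the upper bound in Zhu (2025) is $\gamma^{-(d+2+(d^2+2d)/(d+3))}$ up to logarithms. Part (b) gives the $L^q$ and Tsybakov rates through Corollary 3.2, taking $\frac12\mathsf{ReLU}(\pm\langle e_1,x\rangle)$ as $f_1,f_2$.

### 4.2 Constant Label Complexity

Zhu (2025, Chapter 2) asks when the label complexity can be independent of $\varepsilon$, and shows that this is possible for finite classes. For symmetric convex classes there is a dichotomy.

**Proposition 4.3.**

(a) *Suppose $\mathcal G$ is totally bounded in the supremum norm. For all $\gamma$ and $\delta$, a number of labels independent of $\varepsilon$ gives Chow's excess error at most $\varepsilon$ with probability $1-\delta$.*

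(b) *Otherwise, there is a $\gamma>0$ for which success probability above $3/4$ requires $\Omega\big(\frac1{\varepsilon\log(1/\varepsilon)}\big)$ labels.*

## 5 Discussion

We close with three limitations.

- **Nonconvex classes.** The upper bounds apply to any class through its symmetric convex hull, but they need not then be tight.
- **Fixed marginals.** Our lower bound chooses $P$. The label complexity for a given marginal may be smaller.
- **Practical algorithms.** We have not optimized the logarithmic factors, and the running time is a polynomial of high degree.

## 6 Proofs and Supporting Results

### 6.1 Supporting Lemmas

We use the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.4). For independent symmetric $\xi_i$, vectors $v_i$ in a normed space and scalars $|a_i|\le\lambda$, it states that
$$
\mathbb E\Big\|\sum_ia_i\xi_iv_i\Big\|\le\lambda\,\mathbb E\Big\|\sum_i\xi_iv_i\Big\| .
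$$
It follows that every subfamily of a star, restricted to its own points, is a star. Taking the $a_i$ to be independent selectors shows that $\mathfrak s$ is nonincreasing in $p$. Rescaling shows that $\mathfrak s$ and $\mathfrak p_n$ are nonincreasing in $\tau$. Constant functions give stars of size one, so $\mathfrak p_n(\tau)=1$ for $\tau<n^{-1/2}$.

**Lemma 6.1 (Thinning).** *Let $Q>1$. Every $(\tau,p)$-star of size $k$ has a subfamily of size at least $k/(4Q)$ in which $\sum_{i\ne j}v_i(j)^2\le\tau^2/Q$ for every $j$. The points of this subfamily are distinct.*

*Proof.* Select each index independently with probability $1/(2Q)$. Given that $j$ is selected, its sum over the other selected indices has mean at most $\tau^2/(2Q)$. The sum is therefore at most $\tau^2/Q$ with probability at least $\frac12$. Keeping only such $j$ leaves at least $k/(4Q)$ indices in expectation. Equal points would give $v_i(j)=\tau$, which the bound excludes. ∎

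**Lemma 6.2 (Linearization).** *Let $K\subseteq\mathbb R^N$ be compact, convex and symmetric, and let $\xi$ be a $\nu$-sparse sign vector. Let $F:\{0,\pm1\}^N\to K$ be odd, and put $g_i=\mathbb E[F(\xi)\mid\xi_i=1]$. Then $\mathbb E\|\sum_i\xi_ig_i\|_K\le B$.*

*Proof.* Write the Hoeffding decomposition as $F=\sum_jF_j$, where $F_j$ collects the components depending on exactly $j$ coordinates. Since $F$ is odd, $F_1=\sum_i\xi_ig_i$.

For $\rho\in[0,1]$, the sum $\sum_j\rho^jF_j(\xi)$ is the conditional mean of $F$ after each coordinate is resampled with probability $1-\rho$. It therefore lies in $K$.

By John's theorem, the span of $K$ has a Euclidean norm with $|v|\le\|v\|_K\le\sqrt N|v|$. Put $D=\lceil\frac12\log_2N\rceil$. The $F_j$ are orthogonal in mean square for this norm, so for $\rho\le\frac12$,
$$
\mathbb E\Big\|\sum_{j>D}\rho^jF_j\Big\|_K\le\sqrt N\,2^{-D}(\mathbb E|F|^2)^{1/2}\le1 .
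$$
Thus the polynomial $\rho\mapsto\sum_{j\le D}\rho^jF_j$ is bounded by $2$ on $[0,\frac12]$ in the norm $\mathbb E\|\cdot\|_K$.

Markov's inequality for polynomials gives $|\pi'(0)|\le4D^2\max_{[0,1/2]}|\pi|$ for every real polynomial $\pi$ of degree at most $D$. Applying it after a norming functional for $F_1$ gives $\mathbb E\|F_1\|_K\le8D^2=B$. ∎

### 6.2 Proofs and Supporting Results for Section 2

**Lemma 6.3 (A star or a splitting).** *If $\mathfrak s(\tau,p)\le m$, then $\min_W\Psi_p(W)\le A\tau/2$ on every pool.*

*Proof.* The minimum exists because $\Psi_p$ is continuous and coercive. Put $A_0=A/2=50HB$, and suppose the minimum exceeds $A_0\tau$. We construct a $(\tau,p)$-star of size greater than $m$.

**Step 1: Duality.** For $F:\{0,\pm1\}^N\to K$, let $G=\mathbb E[F(\xi)\xi^\top]/\nu$. Since $pm=\nu N$,
$$
\Psi_p(W)=\max_F\Big\{\frac{\operatorname{tr}G-\operatorname{tr}(WG)}N+\frac\tau{\sqrt m}\|W\|_F\Big\}.
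$$
The expression is affine in $F$ and convex in $W$, and $F$ ranges over a compact convex set. By the minimax theorem we may exchange the two optimizations.

The infimum over $W$ equals $\operatorname{tr}G/N$ if $\|G\|_F\le N\tau/\sqrt m$, and equals $-\infty$ otherwise. Hence some $F$ satisfies
$$
\operatorname{tr}G\ge NA_0\tau,\qquad\|G\|_F^2\le N^2\tau^2/m .
$$
Replace $F$ by its odd part, which still takes values in $K$ and has the same $G$. The columns of $G$ are then $g_i=\mathbb E[F\mid\xi_i=1]\in K$, and Lemma 6.2 applies to them.

**Step 2: Equal heights.** Sort the diagonal of $G$ in decreasing order. Since $\sum_{j\le N}1/j\le H$, there are $\sigma>0$ and $S\subseteq[N]$ such that $G_{ii}\ge\sigma$ on $S$ and $\sigma|S|\ge NA_0\tau/H$.

Put $\lambda=\tau/\sigma$ and $\theta=8m/|S|$. From $\sigma\le\frac12$ and $N\tau\ge m$ we get $\theta\le1$. Using also $|S|\le N$, we have
$$
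\lambda\le\frac H{A_0},\qquad\theta\lambda\le\frac{8mH}{NA_0}.
$$
For $i\in S$ define $v_i=\tau g_i/G_{ii}$. Then $v_i\in K$ and $v_i(i)=\tau$.

**Step 3: Random restriction.** Form $R\subseteq S$ by keeping each index independently with probability $\theta$. Then $\mathbb E|R|=8m$, and Chebyshev's inequality gives $\mathbb P(|R|<4m)\le\frac12$. Since $A_0\ge400H$,
$$
\mathbb E\sum_{i,j\in R,\ i\ne j}v_i(j)^2\le\theta^2\lambda^2\|G\|_F^2\le\frac{m\tau^2}{2500}.
$$

Let $\zeta$ be an independent $p$-sparse sign vector. The vector $(\mathbb 1\{i\in R\}\zeta_i)_{i\in S}$ is $p\theta$-sparse. Color the indices independently and uniformly with $\lceil\theta N/m\rceil$ colors. Each color class gives a sparse sign vector of density at most $\nu$. The triangle inequality, contraction and Lemma 6.2 yield
$$
\mathbb E\Big\|\sum_{i\in R}\zeta_iv_i\Big\|_K\le\lceil\theta N/m\rceil\,\lambda B\le\frac{9HB}{A_0}=\frac9{50}.
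$$

Since $\frac12+\frac1{2500}+\frac9{50}<1$, Markov's inequality gives an outcome $R$ with
$$
|R|\ge4m,\qquad\sum_{i,j\in R,\ i\ne j}v_i(j)^2\le m\tau^2,\qquad\mathbb E_\zeta\Big\|\sum_{i\in R}\zeta_iv_i\Big\|_K\le1 .
$$
At most $m$ indices $j$ violate (S2). Delete them and restrict to the remaining points. This leaves a $(\tau,p)$-star of size at least $3m$, a contradiction. ∎

**Lemma 6.4 (Intervals).** *Suppose step 2 of Algorithm 1 selects $p$ and $W$ with $\Psi_p(W)\le A\tau$. For an independent uniform index $i$, the returned interval $I_i$ satisfies*
$$
\mathbb E\,\mathrm{length}(I_i)\le10A\tau,\qquad\mathbb E\,\mathrm{dist}(g^\star(x_i),I_i)\le pA\tau+2/N .
$$

*Proof.* We have $\Phi(0)\le pmA\tau$ and $\|W\|_F\le A\sqrt m$.

**Step 1: Length.** Let $h(y)=\max_{b\in(I-W)K}\langle y,b\rangle$, and put
$$
\Delta_i(y)=h(y+e_i)+h(y-e_i)-2h(y)\ge0 .
$$
Fix $z$, and let $\xi^i$ be $\xi$ with its $i$-th coordinate set to zero. If $b$ attains $h(\xi+z)$, then
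$$
\sum_i\big(h(\xi+z)-h(\xi^i+z)\big)\le\sum_i\xi_ib_i\le h(\xi).
$$
The $i$-th term on the left has mean $\frac\nu2\mathbb E\Delta_i(\xi^i+z)$. Therefore
$$
\frac1N\sum_i\mathbb E\Delta_i(\xi^i+z)\le\frac{2\Phi(0)}{\nu N}\le2A\tau .
$$

Now $\mathsf{ucb}_i(z)-\mathsf{lcb}_i(z)=\mathbb E\Delta_i(\xi+z)$. We have $\xi\ne\xi^i$ with probability $\nu$, and always $\Delta_i\le1+\sqrt N\|W_{i\cdot}\|_2$. So the average of $\mathsf{ucb}_i-\mathsf{lcb}_i$ is at most
$$
2A\tau+\nu(1+\|W\|_F)\le3A\tau,
$$
where we used $N\ge2m^{3/2}/\tau$. By Cauchy–Schwarz, the average of $\alpha_i$ is at most $(A+1)\tau$. The average length is thus at most $3A\tau+6(A+1)\tau\le10A\tau$.

**Step 2: Concentration.** Put $v^\star=(g^\star(x_i))_i$, $u=Wv^\star$ and $b^\star=v^\star-u$. Each batch average in step 3 has mean $u_i$ and variance at most
$$
\frac{N\|W_{i\cdot}\|_2^2}{8n}\le\frac{(\alpha_i-\tau)^2}4 .
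$$
By the inequalities of Chebyshev and Hoeffding, $|\widehat u_i-u_i|\le\alpha_i-\tau$ fails with probability at most $N^{-2}$. Similarly, $|\bar y_t-v^\star_{i_t}|\le\tau$ fails with probability at most $2N^{-2}$.

With probability at least $1-2/N$, all these inequalities hold. On this event, $|\bar y_t-\widehat u_i-b_i^\star|\le\alpha_i$ for $i=i_t$ and every $t$.

**Step 3: Potential.** Let $\Lambda(z)=\Phi(z)-\langle z,b^\star\rangle$. Taking $v=v^\star$ in the definition of $\Phi$ shows that $\Lambda\ge0$. Also, $\Lambda(0)\le pmA\tau$.

On the event of Step 2, adding $e_i$ in step 4 decreases $\Lambda$ by $b_i^\star-\mathsf{ucb}_i(z_t)>0$. Subtracting $e_i$ decreases it by $\mathsf{lcb}_i(z_t)-b_i^\star>0$.

Suppose $v_i^\star$ exceeds the upper endpoint of $I_i^t$ by $s>0$, where $i=i_t$. Then $b_i^\star\ge\mathsf{ucb}_i(z_t)+2\alpha_i+s$. So $e_i$ is added, and $\Lambda$ falls by at least $s$. The lower endpoint is symmetric. Hence
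$$
\sum_{t\le m}\mathrm{dist}(v^\star_{i_t},I^t_{i_t})\le pmA\tau .
$$
The index $i_t$ is uniform and independent of $(I^t_i)_i$, and every distance is at most $1$. Dividing by $m$ and taking expectations proves the claim. ∎

**Proof of Proposition 2.1.** Algorithm 1 uses $O(n\ell)$ labels, and $T=O(\ell)$.

Let $p^\star$ be the smallest power of two strictly greater than $\max\{\mathfrak p_n(\tau),\delta\}$. Then $p^\star\le1$ and $\mathfrak s(\tau,p^\star)\le m$. By Lemma 6.3, step 2 succeeds on every pool, with $p\le p^\star\le2(\mathfrak p_n(\tau)+\delta)$.

Including $j_0$, we draw $M\le40n\ln N$ indices, and the choice of $N$ gives $(M^2+2)/N\le\delta\tau$. Conditioning on distinct indices changes the mean of a $[0,1]$-valued variable by at most $M^2/N$. Apply Lemma 6.4 to an independent random pool. For a new point $X'$ from the same distribution, we obtain
$$
\mathbb E\,\mathrm{length}(I(X'))\le11A\tau,\qquad
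\mathbb E\,\mathrm{dist}(g^\star(X'),I(X'))\le3A\tau(\mathfrak p_n(\tau)+\delta).
$$

Since $L=22A$, each completed round at least halves the mass of $V$ in expectation. At a removed point, $(|\widehat g-g^\star|-L\tau)_+\le\mathrm{dist}(g^\star,I)$. Summing over rounds, the removed points contribute at most $6A\tau P(U)(\mathfrak p_n(\tau)+\delta)$.

Points that survive all rounds contribute at most $2^{-T}\le\delta\tau$. By Markov's inequality for the waiting time, a round exits early with probability at most $1/(NP(V))$. Early exits therefore contribute at most $T/N\le\delta\tau$. Adding the three contributions proves the result. ∎

**Proof of Theorem 2.2.** Put $\tau_j=2^{-j}$ and $J=\lfloor\frac12\log_2n\rfloor\le\ell$. For $1\le j\le J$, let $\widehat g_j$ be the output of Algorithm 2 on $\mathcal X$ at scale $\tau_j$. Let $C_j(x)$ be the closed interval with center $\widehat g_j(x)$ and radius $2L\tau_j$. Proposition 2.1 gives
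$$
\mathbb P(g^\star(X)\notin C_j(X))\le\mathfrak p_n(\tau_j)+\delta,
$$
and this is trivial when $\mathfrak p_n(\tau_j)=1$.

Choose $\widehat g(x)$ in $[-\frac12,\frac12]\cap C_1(x)\cap\dots\cap C_k(x)$, for the largest $k$ that makes this set nonempty. If the first $j$ intervals contain $g^\star(x)$, then $|\widehat g(x)-g^\star(x)|\le4L\tau_j$.

For $\tau\in[n^{-1/2},\frac12]$, take $j$ with $\tau\le\tau_j<2\tau$. A union bound and the monotonicity of $\mathfrak p_n$ give the claim. For all other $\tau$ the claim is trivial. ∎

All our lower bounds follow from the next lemma.

**Lemma 6.5 (Hard instances).** *Suppose $\mathfrak s(\tau,p)>n\tau^2$ and $0<a\le\frac1{66}$. There are distinct points $x_1,\dots,x_k$ with $k\le n$, and a family $\mathcal H\subseteq33a\,\mathcal G$ with $|g(x_i)|\ge a\tau/4$ for all $g\in\mathcal H$ and all $i$, such that the following holds.*

*Let a learner make at most $n/Q_n$ queries among these points and output $d_i\in\{0,1,\bot\}$ for each $i$. Call $d_i$ wrong if $d_i\ne\mathbb 1\{g^\star(x_i)>0\}$. Then:*

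(i) *for some $g^\star\in\mathcal H$, the expected fraction of wrong decisions is at least $p/8$;*

(ii) *for some $g^\star\in\mathcal H$, at least one decision is wrong with probability at least $1/4$.*

*Given $f_1,f_2$ with $f_1f_2\equiv0$, the points can be chosen so that one of these functions vanishes on all of them.*

*Proof.* **Step 1: Construction.** Take a star of size $\lfloor n\tau^2\rfloor+1$. If $f_1,f_2$ are given, keep at least half of its points on which one of them vanishes. Apply Lemma 6.1 with $Q=Q_n$. The resulting star has size $k\ge n\tau^2/(8Q_n)$.

Let $\xi$ be a $(p/2)$-sparse sign vector, and put $v^\xi=a\big(\sum_i\xi_iv_i-\frac\tau2\mathbf 1\big)$. Let $\mathcal E$ be the event that
$$
\Big\|\sum_i\xi_iv_i\Big\|_K\le32
\quad\text{and}\quad
\Big|\sum_{i\ne j}\xi_iv_i(j)\Big|\le\frac\tau4\ \text{ for all }j .
$$
On $\mathcal E$ we have $\|v^\xi\|_K\le33a$. Moreover, $v^\xi(j)\ge a\tau/4$ if $\xi_j=1$, and $v^\xi(j)\le-a\tau/4$ otherwise. Let $\mathcal H$ consist of extensions of these vectors to functions in $33a\,\mathcal G$.

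Condition on $\xi_i=s$, where $s\in\{0,1\}$. The norm in the first condition has mean at most $2$, so that condition fails with probability at most $\frac1{16}$. In the second condition, index $i$ contributes at most $\tau/\sqrt{Q_n}\le\tau/8$. By Hoeffding's inequality, the remaining terms exceed $\tau/8$ for some $j$ with probability at most $2ne^{-Q_n/128}=\frac1{16}$. Thus $\mathbb P(\mathcal E^c\mid\xi_i=s)\le\frac18$.

**Step 2: Information.** Generate labels with means $\frac12+v^\xi(j)$, clipped to $[\frac14,\frac34]$. Clipping has no effect on $\mathcal E$. Let $\mathbb P_{i,s}$ be the joint law of $(\xi_j)_{j\ne i}$ and the transcript, given $\xi_i=s$.

The KL divergence between Bernoulli laws with means in $[\frac14,\frac34]$ is at most six times the squared difference of the means. Let $j_t$ be the $t$-th queried index. The chain rule and $\mathbb P(\xi_i=0)\ge\frac12$ give
$$
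\sum_i\mathrm{KL}(\mathbb P_{i,0}\|\mathbb P_{i,1})\le12a^2\,\mathbb E\sum_t\sum_iv_i(j_t)^2\le\frac{24a^2\tau^2n}{Q_n}\le\frac k8 .
$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\frac14$. Consequently,
$$
\frac1k\sum_i\sum_{s\in\{0,1\}}\mathbb P(\mathcal E,\ d_i\ne s\mid\xi_i=s)\ge1-\frac14-\frac28=\frac12 .
$$
Some term is at least $\frac14$, which proves (ii). Each event $\{\xi_i=s\}$ has probability at least $p/4$, which proves (i). ∎

**Proof of Theorem 2.3.** We may assume $\mathfrak p_n(\tau)>0$. Apply Lemma 6.5 with $p=\mathfrak p_n(\tau)/2$ and $a=\frac1{66}$, and let $P$ be uniform on the points. Put $d_i=\mathbb 1\{\widehat g(x_i)>0\}$. A wrong decision implies an estimation error of at least $\tau/264$. ∎

**Proof of Theorem 2.4.** Only step 2 of Algorithm 1 and the values of $\Phi$ are not explicit. We may restrict to $\|W\|_F\le A\sqrt m$. One oracle call with weights $(I-W)^\top(\xi+z)$ gives an unbiased estimate of $\Phi(z)$. For $z=0$ it also gives an unbiased subgradient of the convex function $\Psi_p$. These quantities are bounded by $\mathrm{poly}(N)$ for every $z$ that is used.

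Projected stochastic subgradient descent and averaging therefore achieve the following in $\mathrm{poly}(N)$ steps, with probability at least $1-1/N$. For each candidate $p$, they find a matrix within $A\tau/8$ of optimal on this ball, and estimate its value to within $A\tau/8$. Select the smallest $p$ whose estimated value is at most $3A\tau/4$. When $\mathfrak p_n(\tau)<1$, Lemma 6.3 gives $p\le p^\star$ and $\Psi_p(W)\le A\tau$. The analysis uses nothing else about step 2.

Likewise, estimate each required value of $\Phi$ to within $\tau$, with total failure probability $1/N$. Increasing every $\alpha_i$ by $2\tau$ preserves the potential argument and changes the lengths by $O(\tau)$.

Finally, deciding membership in a region, or making a prediction, requires evaluating at most $JT$ previously constructed intervals. ∎

### 6.3 Proofs for Section 3

**Proof of Theorem 3.1.** (a) Let $\tau_j$ and $J$ be as above, and put $\Gamma_j=L\tau_j$ and $U_1=\mathcal X$. For $j=1,\dots,J$, run Algorithm 2 on $U_j$ at scale $\tau_j$ to obtain $\widehat g_j$, and set
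$$
U_{j+1}=\{x\in U_j:|\widehat g_j(x)|\le\Gamma_j\}.
$$
Predict $\mathbb 1\{\widehat g_j>0\}$ on $U_j\setminus U_{j+1}$, and predict arbitrarily on $U_{J+1}$.

Let $\psi$ be the supremum in the statement. Put $Z_j=(|\widehat g_j-g^\star|-\Gamma_j)_+$ and $E_j=\mathbb E[\mathbb 1_{U_j}Z_j]$, with $E_0=0$. A wrong label on $U_j\setminus U_{j+1}$ costs at most $2Z_j$. On $U_{j+1}$, either $|g^\star|\le3\Gamma_j$ or $Z_j\ge\max\{\Gamma_j,|g^\star|/3\}$. Hence
$$
\mathbb EP(U_{j+1})\le\omega(3\Gamma_j)+\frac{E_j}{\Gamma_j},\qquad
\mathbb E[\mathbb 1_{U_{j+1}}|g^\star|]\le3\Gamma_j\,\omega(3\Gamma_j)+3E_j .
$$
Both inequalities also hold for $j=0$, since $\omega(3\Gamma_0)=1$.

Let $k\le J$ be the last index with $\mathfrak p_n(\tau_k)<1$, or $k=0$ if there is none. Then $\mathfrak p_n(\tau_{k+1})=1$. For $j<k$, Proposition 2.1 and the first inequality give
$$
E_{j+1}\le L(\psi+\delta)+E_j/2 .
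$$
So $E_j\le2L(\psi+\delta)$ for all $j\le k$. The expected excess error is at most
$$
2\sum_{j\le k}E_j+2\,\mathbb E[\mathbb 1_{U_{k+1}}|g^\star|]\le(4J+24)L(\psi+\delta).
$$

(b) Fix $\tau$ with $\mathfrak p_n(\tau)>0$, and apply Lemma 6.5 with $p=\mathfrak p_n(\tau)/2$. Let $f\in\{f_1,f_2\}$ vanish on the resulting points, and choose $x_0$ with $f(x_0)=c_0$.

Each $g\in\mathcal H$ lies in $\frac{c_0}2\mathcal G$, so $|g(x_0)|\le c_0/4$. Adding $\theta f$ for a suitable $\theta\in[0,\frac12]$ keeps the function in $\mathcal G$ and makes its value at $x_0$ equal to $c_0/4$. Queries at $x_0$ then carry no information.

Spread mass $\omega(a\tau/4)$ uniformly over $x_1,\dots,x_k$, and put the remaining mass on $x_0$. These instances have margin profile $\omega$. Every wrong decision costs at least $a\tau/2$, so Lemma 6.5(i) gives the bound. ∎

**Proof of Corollary 3.2.** Take $\delta=n^{-q}$, which is at most $\psi_q(n)$. Theorem 2.2 gives
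$$
\mathbb E|\widehat g-g^\star|^q\le\delta+\int_\delta^1qt^{q-1}\ell\big(\mathfrak p_n(t/(8L))+\delta\big)\,dt\le\mathrm{polylog}(n)\,\psi_q(n).
$$
The lower bound follows from Theorem 2.3. The statements for Tsybakov noise follow from Theorem 3.1. ∎

**Proof of Theorem 3.3.** (a) Put $\tau=\gamma/(2L)$. The hypothesis gives $n\tau^2\ge1$ and $\mathfrak p_n(\tau)\le\varepsilon/(2\gamma)$. Run Algorithm 2 on $\mathcal X$. Abstain if $|\widehat g|\le\gamma/2$, and predict $\mathbb 1\{\widehat g>0\}$ otherwise.

In either case, the pointwise excess is at most $2(|\widehat g-g^\star|-\gamma/2)_+$. By Proposition 2.1, its mean is at most $\gamma(\mathfrak p_n(\tau)+\delta)\le\varepsilon$.

(b) Apply Lemma 6.5 with $\tau=528\gamma$, $p=9\varepsilon/\gamma$ and $a=\frac1{66}$, and let $P$ be uniform on the points. Every point has $|g^\star|\ge2\gamma$. So each wrong decision, including abstention, costs at least $\gamma$. The expected excess is at least $\gamma p/8>\varepsilon$. ∎

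### 6.4 Proofs for Section 4

**Proof of Theorem 4.1.** In this proof $c,C$ depend only on $d$, and $m$ denotes the size of a star.

**Step 1: Separation.** By Lemma 6.1, at the cost of a constant factor in $m$, we may assume $|v_i(j)|\le\tau/(2d+2)$ for $i\ne j$. The integral part of a function in $\mathcal G_d$ is $1$-Lipschitz and bounded by $2$. Its affine part is therefore bounded by $5/2$, so the function is $7/2$-Lipschitz. Thus the points are $\tau/7$-separated, and $m\le C\tau^{-d}$.

**Step 2: Groups crossed by few hyperplanes.** This step uses low-crossing partitions in the manner of Matoušek (1996). We may assume that $m$ exceeds a large constant. Put $r=m^{-1/d}$.

By Chazelle and Welzl (1989), any $m$ points in $\mathbb R^d$ can be ordered so that each hyperplane strictly separates at most $Cm^{1-1/d}=Cmr$ consecutive pairs. For $d=1$, sorting suffices. A uniformly random $(w,b)\in\mathbb S^{d-1}\times[-1,1]$ separates two points with probability proportional to their distance. The resulting path therefore has length at most $Cmr$.

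Cut the path into groups of $d+2$ consecutive points. At least $cm$ groups have diameter at most $Cr$, and we keep only those.

Each group $S$ has an affine dependence $(a_j)_{j\in S}$. Normalize it so that $|a_j|\le1$ for all $j$ and $a_{i_S}=1$ for some $i_S\in S$. Put $\lambda_S(v)=\sum_{j\in S}a_jv(j)$. Then $\lambda_S$ annihilates affine functions, and $\lambda_S(v_{i_S})\ge\tau/2$.

For a neuron $\phi_{w,b}=\mathsf{ReLU}(\langle w,\cdot\rangle-b)$, we have $|\lambda_S(\phi_{w,b})|\le Cr$. This value is zero unless the hyperplane of the neuron strictly separates two points of $S$. After a small shift of the hyperplane, each such group contains a separated consecutive pair. So at most $Cmr$ groups have a nonzero value.

**Step 3: Upper bound.** Let $\xi$ be $p$-sparse, and put
$$
Z=\sup_{w,b}\Big|\sum_S\xi_{i_S}\lambda_S(\phi_{w,b})\Big|,\qquad V=\sum_i\xi_iv_i .
$$
Apply Bernstein's inequality on an $m^{-2}$-net of the parameters. With probability at least $1-m^{-3}$,
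$$
Z\le z:=C\big(\sqrt{pmr^3\log m}+r\log m\big).
$$
We always have $Z\le Cm$ and $\|V\|_K\le m$. The integral representation and (S3) now give
$$
cpm\tau\le p\sum_S\lambda_S(v_{i_S})=\mathbb E\sum_S\xi_{i_S}\lambda_S(V)\le\mathbb E[Z\|V\|_K]\le z+C/m .
$$
Since $1/m\le r$, either $m^{1+3/d}\le C\log m/(p\tau^2)$ or $m^{1+1/d}\le C\log m/(p\tau)$. Together with Step 1, this proves the upper bound.

**Step 4: Lower bound.** Let $\mathsf V(f)$ be the infimum of $\|\mu\|$ over representations of $f$ on the ball. For smooth compactly supported $f$, Fourier inversion in polar coordinates gives
$$
f(x)=\int_{\mathbb S^{d-1}}h_w(\langle w,x\rangle)\,dw,\qquad\widehat{h_w}(s)=c|s|^{d-1}\widehat f(sw).
$$
Taylor's formula on $[-1,1]$ gives $\mathsf V(f)\le\int\|h_w''\|_{L^1[-1,1]}\,dw$. By Cauchy–Schwarz and Plancherel, $\mathsf V(f)\le C\|f\|_{H^{(d+3)/2}}$. This is a known embedding (Mao et al., 2024).

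Fix a smooth bump $\varphi$ supported in the open unit ball, with $0\le\varphi\le\varphi(0)=1$. For $f=\varphi$, the Fourier transform of $h_w''$ is bounded in $H^1(\mathbb R)$, so $\|h_w''\|_{L^1(\mathbb R)}\le C$. Translation and dilation then give $\mathsf V(\varphi((\cdot-x)/r))\le C/r$.

Take $m\asymp r^{-d}$ points that are $2r$-separated, and let $g_i=\tau\varphi((\cdot-x_i)/r)$. These functions have disjoint supports, and they lie in $\mathcal G_d$ when $r\ge C\tau$.

A signed sum of $k$ of them has $H^s$ norm at most $C\tau\sqrt k\,r^{d/2-s}$. This is immediate for integer $s$, and follows by interpolation for $s=(d+3)/2$. Hence
$$
\mathbb E\Big\|\sum_i\xi_ig_i\Big\|_{\mathcal G_d}\le C\tau\min\big\{pm/r,\ \sqrt{pm}\,r^{-3/2}\big\}.
$$
We obtain a $(\tau,p)$-star by choosing
$$
r=C\max\Big\{\tau,\ \min\big\{(p\tau)^{1/(d+1)},(p\tau^2)^{1/(d+3)}\big\}\Big\}.
$$
Its size matches the stated bound. ∎

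**Proof of Corollary 4.2.** Part (a) follows by substituting Theorem 4.1 into Theorem 3.3.

For (b), put $\tau_0=n^{-(d+3)/(4d+6)}$ and $\tau_1=n^{-1/(d+2)}$. Theorem 4.1 gives $\mathfrak p_n(\tau)=0$ for $\tau\ge C\tau_1$. On $[\tau_0,C\tau_1]$ it gives
$$
\mathfrak p_n(\tau)=\widetilde O\Big(\tau^{-1}(n\tau^2)^{-\frac{d+1}d}+\tau^{-2}(n\tau^2)^{-\frac{d+3}d}\Big).
$$
After multiplication by $\tau^q$, each term is a monomial in $\tau$ and is maximized at an endpoint. Using $\mathfrak p_n\le1$ below $\tau_0$, we get $\psi_q(n)=\widetilde O(\tau_0^q+\tau_1^{q+d})$.

Conversely, Theorem 4.1 gives $\mathfrak p_n(c\tau_0)=1$ and $\mathfrak p_n(c\tau_1)\ge(c\tau_1)^d$ for small $c$. ∎

**Proof of Proposition 4.3.** (a) Partition $\mathcal X$ into finitely many cells on which every $g\in\mathcal G$ varies by at most $\gamma/4$. With probability $1-\delta/2$, a large enough unlabeled sample misses cells of total mass at most $\varepsilon$.

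In each cell that is hit, estimate $g^\star$ at one point to within $\gamma/4$, with total failure probability $\delta/2$. The number of labels does not depend on $\varepsilon$. The rule from the proof of Theorem 3.3(a) has nonpositive excess on these cells.

(b) For some $\tau>0$, the class contains infinitely many functions at pairwise distance greater than $8\tau$. Fix $m$ and put $\alpha=\tau/\sqrt m$.

On any finite set, two of these functions agree to within $2\alpha$. Half their difference lies in $\mathcal G$. We can therefore choose $g_k\in\mathcal G$ and $x_k$ inductively so that
$$
g_k(x_k)\ge4\tau,\qquad|g_k(x_j)|\le\alpha\quad\text{for }j<k .
$$
By Ramsey's theorem, after passing to a subsequence, all values $g_k(x_j)$ with $j>k$ lie in one interval of length $2\alpha$.

The function $(g_{2k}-g_{2k+1})/2$ is at least $\tau$ at $x_{2k}$, and at most $\alpha$ in absolute value at every other $x_{2j}$. Rescaling the first $m$ of these functions gives a $(\tau,1/m)$-star of size $m$.

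Lemma 6.5(ii) thus applies for every $n$. Take $a=\frac1{66}$, $\gamma=\tau/528$ and $P$ uniform on its points. With $n/Q_n$ labels, Chow's excess error is at least $\gamma/n$ with probability at least $\frac14$. Choosing $n$ just below $\gamma/\varepsilon$ proves the claim. ∎
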